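\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E_x}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}

\title{A Mean-field Analysis of Block Sorting:\\
Provable Optimization of Deep ResNets Without Updating a Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Ma, Lu, Lu and Ying modelled a deep residual network as a system of blocks that move in both weight and depth, and proposed a training scheme that re-sorts the blocks. We prove that sorting can train the network on its own. The weights stay frozen, the initial order is uniformly random, and the only operation is a noisy exchange of two adjacent blocks. For a ResNet of fixed width with one random neuron per block, this reaches any prescribed population $L^1$ error on any bounded target in $O(n^4)$ steps, once the depth $n$ is large. The input has to be kept in the residual stream, either in read-only channels or by a reconstruction term in the loss. The result goes beyond the kernel regime: at every fixed accuracy, sorting learns monotone single-index models with depth, time and sample size $d^{O(1)}$, whereas no polynomial of fixed degree suffices for kernel methods. The mechanism is of second order, since the shallow-ensemble approximation of a ResNet does not depend on the order of its blocks. A conservation law along depth shows that, at stable states of the free energy, the residual is almost orthogonal to the Lie brackets of the blocks. A variance inequality shows that the finite network reaches such states in polynomial time, whether or not the dynamics mixes.
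\end{abstract}

\noindent\textbf{Key words.} Mean-field analysis, residual networks, permutation training, Lie brackets

\section{Introduction}

A central question about residual networks \cite{he} is whether depth alone makes them provably trainable, outside the lazy regime \cite{lazy} in which they reduce to kernel methods. Lu, Ma, Lu, Lu and Ying \cite{lu} approached it by treating each residual block as a particle with two coordinates, a weight and a position in depth. They let both coordinates move. The resulting algorithm re-sorts the blocks after every update, and it improved on SGD in their experiments. Their theory concerns stationary points of the limiting flow that satisfy a support condition. They left open its connection to the finite algorithm, and they asked about the terms that lie beyond the shallow-ensemble approximation of \cite{veit}.

Later work on this model fixed the depth coordinate and trained the weights. We do the opposite. We freeze the weights and ask whether a local search over the order of the blocks can train the network. This isolates the role of depth, because permuting the neurons of a two-layer network changes nothing.

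First-order theory suggests that the answer is no. If the blocks have mean zero and are in random order, the network is close to the identity and the mean-field force on every position vanishes. The initial state is a stationary point with full support, at which nothing has been learned.

Nevertheless the answer is yes. Arranging blocks in the pattern $A,B,-A,-B$ moves the hidden state along the Lie bracket $[A,B]$. If this bracket correlates with the residual, a small loop of this kind near the output is a direction of negative curvature. Such a loop needs blocks near the output that are still well shuffled, and training might use these up. We show that it does not: at a stationary state the amount of order is, up to a constant factor, no larger near the output than on average. We then prove that noisy sorting of a finite network reaches states that are both stationary and stable.

\subsection{Contribution}

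\begin{itemize}
\item We analyze the landscape of the mean-field model of orderings. Every stationary point below the initial free energy is a strict saddle unless its residual is almost orthogonal to the brackets of the blocks (Theorem~\ref{thm:landscape}).
\item We prove that $O(n^4)$ noisy adjacent exchanges bring a network of finite depth $n$ to the same condition (Theorem~\ref{thm:main}). We do not assume that the dynamics converges, that it mixes, or that the initial loss is small.
\item We deduce that \textbf{sorting alone learns every bounded target} with a random ResNet of fixed width (Theorem~\ref{thm:universal}). We also deduce a \textbf{separation from kernel methods} in high dimension (Theorem~\ref{thm:index} and Corollary~\ref{cor:kernel}). To our knowledge these are the first global optimization guarantees for training a network by permutation.
\end{itemize}

\subsection{Related Work}

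\paragraph{Mean-Field ResNets.}
For weight training, \cite{ding} obtains zero loss provided that the flow converges, \cite{barboni} proves convergence when the initial risk is small, and \cite{isobe} proves convergence to a critical point of a regularized risk. The papers \cite{chizat,ccm} show that depth alone produces the mean-field limit over bounded training times. Gassiat and Suciu \cite{gs} prove that gradient flow on controls converges from a Brownian initialization when the vector fields are bracket-generating and nilpotent of step two. None of these works moves blocks in depth.

\paragraph{Training by Permutation.}
Qiu and Suda \cite{qiu} found empirically that permuting initial weights can train a network. Cai, Chen and Qiao \cite{ccq} proved that a good permutation exists for shallow networks and targets of one variable. Cai \cite{cai} proved universality of compositions from a finite vocabulary, and \cite{clt} proved universal interpolation through Lie brackets. These theorems assert existence and do not analyze a search. Park \cite{park} restored the order of a shuffled trained ResNet experimentally by hill climbing.

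\paragraph{Origins of the Tools.}
Orthogonality of the adjoint state to brackets is the Goh condition of optimal control, and testing the second variation on a short loop is its classical proof \cite{goh,as}. Ordering through cyclic exchanges is familiar from the ABC model \cite{abc}. The use of entropy dissipation to obtain local equilibrium goes back to \cite{gpv}, and \cite{lsd} developed it into a framework for slowly mixing chains. Our law of large numbers follows Chatterjee's derivation of mean-field equations \cite{chatterjee}, and our covering argument is in the spirit of \cite{cd}. The second-order step is a discrete form of the identity between the variance of the score and the expected Hessian; compare \cite{bcdp}. Monotone single-index models were already known to be learnable by purpose-built algorithms \cite{isotron,omni}, and our descent inequality for them uses the same monotonicity.

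\subsection{Notations and Preliminaries}

Inputs $x$ have law $\mu$, with expectation $\Ex$ and norms $\|\cdot\|_p$. Expectation over the algorithm is $\E$. We write $|\cdot|$ for Euclidean and operator norms, $\avg_i=\frac1n\sum_{i=1}^n$, and $\|a\|^2=\avg_i a_i^2$ for $a\in\R^n$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

A \emph{field} is a measurable map $A(X,x)\in\R^m$ of a hidden state $X\in\R^m$ and an input $x$. We usually omit $x$. The derivative $\nabla$ acts on $X$, and $[A,B]=\nabla B\,A-\nabla A\,B$.

\section{Limiting Model}

\subsection{A Continuous Model for Orderings}

Fix an embedding $X_0(x)$, a loss $\ell(X,x)$, blocks $f_1,\dots,f_n$ and the mean-field step $h=T/n$. A permutation $\pi$ defines a network and its risk:
\begin{equation}\label{eq:net}
X^0=X_0(x),\qquad X^l=X^{l-1}+h f_{\pi(l)}(X^{l-1}),\qquad E(\pi)=\Ex\,\ell(X^n).
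\end{equation}
Put $E_0=\Ex\ell(X_0)$, $\bar f=\avg_i f_i$, and $f_a=\avg_i a_if_i$ for $a\in\R^n$.

\begin{assumption}\label{ass}
The loss and the blocks are $C^3$ in $X$, and the following bounds hold for all arguments.
\begin{enumerate}
\item (Loss) $\ell\ge0$, $|\nabla^2\ell|\le1$, $|\nabla^3\ell|\le1$ and $\ell(X_0(x),x)\le1$.
\item (Blocks) $|f_i|\le1$. There are $L_i\in[0,1]$ with $|\nabla^kf_i|\le L_i$ for $k=1,2,3$ and $|f_i(X)-f_i(X')|\le2L_i$.
\item (Scale) For some $\kappa\in(0,1]$ we have $\avg_iL_i\le\kappa^2$ and $\|\sup_X|f_a|\|_2\le\kappa\|a\|$ for all $a$.
\end{enumerate}
\end{assumption}

\begin{remark}
Item 3 always holds with $\kappa=1$, and on a first reading one may take $\kappa=L_i=1$. Smaller values serve only to obtain bounds that are polynomial in the input dimension. Item 1 implies $|\nabla\ell|^2\le2\ell$. Items 2 and 3 imply $|\nabla^kf_a|\le\kappa\|a\|$ for $k=1,2,3$.
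\end{remark}

We need the blocks to be almost centered, as they are at a standard random initialization. This is measured by
\[
\eta=\sup\{|\nabla^k\bar f(X,x)|:\ 0\le k\le2,\ |X-X_0(x)|\le T\}.
\]
Our test fields are the normalized combinations of blocks,
\[
\A=\{A=\kappa^{-1}f_a:\ \|a\|\le1,\ \max_i|a_i|\le\kappa^{-1},\ \|\sup_X|A|\|_4\le1\}.
\]
For $\kappa=1$ this is $\{f_a:\max_i|a_i|\le1\}$. For a network with output $X_{\rm out}$, define the \emph{bracket residual}
\[
\omega(A,B)=\Ex\big\langle\nabla\ell(X_{\rm out}),[A,B](X_{\rm out})\big\rangle .
\]
A single number $R\ge1$, which will be large, fixes all hyperparameters:
\begin{equation}\label{eq:param}
\gamma=\tfrac18e^{-3R},\qquad T=\frac{R^2}{\gamma\kappa^2},\qquad b=\frac\gamma T,\qquad\beta=bn .
\end{equation}
Thus $\beta h=\gamma$ and $b\kappa^2T^2=R^2$. The proofs also use $\delta=R^{-5/3}$ and $I=[1-\delta,1]$.

In the continuous model each block is spread over the depth interval. A \emph{profile} is a family $q=(q_1,\dots,q_n)$ of probability densities on $[0,1]$, bounded above and away from zero. It defines the mean-field ODE of \cite{lu}, here in centered form:
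\begin{equation}\label{eq:ode}
\dot X(t)=F_t(X(t)),\qquad F_t=h\sum_i(q_i(t)-1)f_i,\qquad X(0)=X_0 .
\end{equation}
Its risk is $E(q)=\Ex\ell(X(1))$, and its free energy is
\[
\F(q)=E(q)+b^{-1}\KL(q),\qquad \KL(q)=\avg_i\int_0^1q_i\log q_i .
\]
A uniformly random order corresponds to $q\equiv1$, where $\F=E_0$.

\subsection{The Shallow Ensemble Does Not See the Order}

The following formal expansion is only motivation. With all fields evaluated at $X_0$,
\[
X^n=X_0+h\sum_if_i+\frac{h^2}2\sum_{i\ne j}\nabla f_j\,f_i+\frac{h^2}2\sum_{l<l'}[f_{\pi(l)},f_{\pi(l')}]+\cdots .
\]
The term of order $h$ is the two-layer network on which the analysis of \cite{lu} is based. Neither it nor the next term depends on $\pi$. The first term that does is a sum of brackets. Our proofs do not truncate this expansion. They use brackets only in the last layers, where these act on the output of the whole nonlinear network.

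\section{Landscape Analysis of the Sorting Model}

\subsection{Variations via the Adjoint Method}

Let $\Phi_{s,t}$ be the map from the hidden state at depth $s$ to the hidden state at depth $t$. Put $U_t=\ell\circ\Phi_{t,1}$, so that $p(t)=\nabla U_t(X(t))$ is the adjoint state. Inserting a block $\mathrm{id}+uf_i$ at depth $t$ changes the risk, at $u=0$, at the rate
\[
g_i(t)=\Ex\langle p(t),f_i(X(t))\rangle .
\]
Now insert $\mathrm{id}+uA$ at depth $s$ and $\mathrm{id}+vB$ at depth $t>s$. The mixed derivative of the risk at $u=v=0$ is
\begin{equation}\label{eq:H}
H(A,s;B,t)=\Ex\Big(\nabla^2U_t[\tilde A,B]+\langle\nabla U_t,\nabla B\,\tilde A\rangle\Big),\qquad \tilde A=(\nabla\Phi_{s,t}\,A)(X(s)),
\end{equation}
where $U_t$, $B$ and their derivatives are evaluated at $X(t)$. We set $H(B,t;A,s)=H(A,s;B,t)$. These definitions apply to discrete and continuous networks alike, and a superscript will indicate the network.

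Let $\zeta=(\zeta_i)$ be bounded with $\int\zeta_i=0$, and put $W_t=h\sum_i\zeta_i(t)f_i$. By variation of constants, the first variation of $E$ along $\zeta$ is $h\sum_i\int\zeta_ig_i^q$. So $q$ is stationary for $\F$ exactly when $q_i\propto e^{-\gamma g_i^q}$ for all $i$. The second variation is
\begin{equation}\label{eq:second}
\F''(q)[\zeta]=\iint H^q(W_s,s;W_t,t)\,ds\,dt+b^{-1}\avg_i\int\frac{\zeta_i^2}{q_i}.
\end{equation}

\subsection{Landscape Analysis}

For $A=\kappa^{-1}f_a$ and $B=\kappa^{-1}f_{a'}$ in $\A$, the \emph{loop of $(A,B)$} is the direction
\begin{equation}\label{eq:loop}
\zeta_i(t)=\frac{1_I(t)}{\kappa T\delta}\big(a_i\cos\vartheta+a_i'\sin\vartheta\big),\qquad\vartheta=\frac{2\pi(t-1+\delta)}\delta .
\end{equation}
For this direction $W_t=\delta^{-1}1_I(t)(A\cos\vartheta+B\sin\vartheta)$.

\begin{theorem}[Bad stationary points are strict saddles]\label{thm:landscape}
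Let Assumption~\ref{ass} hold and let $\bar f=0$. Let $q$ be a stationary point of $\F$ with $\F(q)\le E_0$, and let $A,B\in\A$. Then the loop $\zeta$ of $(A,B)$ or of $(A,-B)$ satisfies
\[
\F''(q)[\zeta]\le-\frac1{2\pi}|\omega^q(A,B)|+CR^{-1/3}.
\]
In particular, $|\omega^q(A,B)|\le CR^{-1/3}$ if $q$ is a local minimizer.
\end{theorem}

\begin{proof}
We first prove an estimate for approximately stationary profiles, which Section~\ref{sec:scheme} will use again. It does not require $\bar f=0$.

\begin{lemma}\label{lem:loop}
Suppose that a profile $q$ satisfies
\begin{itemize}
\item[(S1)] $E(q)\le4$ and $\KL(q)\le4b$;
\item[(S2)] $q_i\propto e^{-\gamma\tilde g_i}$, where $|\tilde g_i(t)-g_i^q(t)|\le1$ and $|\avg_i\tilde g_i(t)|\le1/T$ for all $i,t$;
\item[(S3)] $\avg_i\int_Iq_i\le(1+b)\delta$.
\end{itemize}
Then the loop of any $A,B\in\A$ satisfies $|\F''(q)[\zeta]-\frac1{2\pi}\omega^q(A,B)|\le CR^{-1/3}$.
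\end{lemma}

\begin{proof}
\emph{Step 1: the densities are bounded.} By the Cauchy--Schwarz and Pinsker inequalities,
\[
\int_0^1\sup|\nabla F_t|\,dt\le T\avg_i\Big(L_i\int|q_i-1|\Big)\le T\kappa\sqrt{2\KL(q)}\le3R .
\]
Also $\|\nabla\ell(X(1))\|_2\le\sqrt{2E(q)}\le3$. Gronwall's inequality gives $|g_i^q|\le3e^{3R}$. Hence $\gamma|\tilde g_i|\le\frac12$ and $e^{-1}\le q_i\le e$.

\emph{Step 2: order does not concentrate near the output.} Let $\mathcal H(t)=-\avg_i\log q_i(t)$. By (S2), $\mathcal H(t)-\gamma\avg_i\tilde g_i(t)$ is constant in $t$. So $\mathcal H$ is conserved along depth, up to an oscillation of $2\gamma/T=2b$. On $[e^{-1},e]$ the functions $(u-1)^2$, $u-1-\log u$ and $u\log u-u+1$ are comparable. Therefore
\[
\int_0^1\mathcal H=\avg_i\int_0^1(q_i-1-\log q_i)\le C\KL(q)\le Cb,
\]
and so $\mathcal H(t)\le Cb$ for every $t$. With (S3) this gives
\[
\int_I\|q(t)-1\|^2dt\le C\int_I\big(\avg_iq_i(t)-1+\mathcal H(t)\big)dt\le Cb\delta .
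\]
Consequently
\begin{equation}\label{eq:short}
\varrho:=T\kappa\int_I\|q(t)-1\|\,dt\le CT\kappa\sqrt b\,\delta=CR^{-2/3}.
\end{equation}

\emph{Step 3: the last layers are close to the identity.} We have $F_t=Tf_{q(t)-1}$. So Assumption~\ref{ass} and Gronwall's inequality give, for $s<t$ in $I$,
\[
|\nabla\Phi_{s,t}-\mathrm{Id}|+|\nabla^2\Phi_{s,t}|\le C\varrho,\qquad\|D\|_2\le\varrho,\quad\text{where }D(x)=\sup_{t\in I}|X(t)-X(1)| .
\]
For $V,V'\in\{A,B\}$ put $H_0(V,V')=\Ex(\nabla^2\ell[V,V']+\langle\nabla\ell,\nabla V'\,V\rangle)$, with everything evaluated at $X(1)$. Let $v(x)=\sup_X(|A|+|B|)$, so that $\|v\|_4\le2$. The first two derivatives of $A$ and $B$ are bounded by $1$. Comparing the factors in \eqref{eq:H} one at a time, we get for $s<t$ in $I$
\[
|H^q(V,s;V',t)-H_0(V,V')|\le C\,\Ex\Big(\varrho(1+|\nabla\ell|)(1+v)^2+vD+|\nabla\ell|\big(D+v\min\{D,1\}\big)\Big).
\]
Since $\|\min\{D,1\}\|_4\le\sqrt\varrho$, H\"older's inequality bounds the right side by $C(\varrho+\sqrt\varrho)\le CR^{-1/3}$.

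\emph{Step 4: the loop produces the bracket.} By Step 3, the first term of \eqref{eq:second} is within $CR^{-1/3}$ of $2\iint_{s<t}H_0(W_s,W_t)$. The part with $\nabla^2\ell$ vanishes, because it is symmetric and $\int W_t\,dt=0$. For $t\in I$ we have $\int_0^tW_s\,ds=\frac1{2\pi}(A\sin\vartheta+B(1-\cos\vartheta))$. Hence
\[
2\int_I\nabla W_t\int_0^tW_s\,ds\,dt=\frac1{2\pi}(\nabla B\,A-\nabla A\,B),
\]
and the remaining part is $\omega^q(A,B)/2\pi$. By Step 1, the second term of \eqref{eq:second} lies between $0$ and $e/(b\kappa^2T^2\delta)=eR^{-1/3}$.
\end{proof}

We return to Theorem~\ref{thm:landscape}. Condition (S1) follows from $\F(q)\le1$. Condition (S2) holds with $\tilde g=g^q$, since $\bar f=0$. The adjoint equation $\dot p=-(\nabla F_t)^\top p$ gives $\dot g_i^q=\Ex\langle p,[F_t,f_i]\rangle$. Therefore
\[
\frac d{dt}\avg_iq_i=-\gamma\avg_iq_i\dot g_i^q=-b\,\Ex\langle p,[F_t,F_t]\rangle=0 .
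\]
Thus $\avg_iq_i\equiv1$, and (S3) holds. Apply Lemma~\ref{lem:loop} to $(A,B)$ and to $(A,-B)$.
\end{proof}

\section{Noisy Sorting as Numerical Scheme}\label{sec:scheme}

We now train the finite network \eqref{eq:net}. The algorithm is a stochastic version of the sorting step of \cite{lu}, with equal step sizes and without the weight update.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1: Training by Noisy Sorting}\\[2pt]
\textbf{Given}: frozen blocks $f_1,\dots,f_n$ and a uniformly random order $\pi_0$.\\
\textbf{For} $k=0,1,2,\dots$ \textbf{do}\\
\hspace*{1.5em}Choose $l\in\{1,\dots,n-1\}$ uniformly.\\
\hspace*{1.5em}Let $\pi'$ be $\pi_k$ with the blocks in positions $l$ and $l+1$ exchanged.\\
\hspace*{1.5em}Set $\pi_{k+1}=\pi'$ with probability $\big(1+e^{\beta(E(\pi')-E(\pi_k))}\big)^{-1}$, and $\pi_{k+1}=\pi_k$ otherwise.\\
\textbf{End for}}}
\end{center}

The \emph{output after $S$ steps} is $\pi_k$ for a uniformly random $k\in\{0,\dots,S-1\}$.

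\begin{theorem}[Convergence of noisy sorting]\label{thm:main}
For every $\epsilon>0$ and $m$ there are $R=R(\epsilon)$ and $K_0=K_0(\epsilon,m)$ with the following property. Let Assumption~\ref{ass} hold, choose $T$ and $\beta$ by \eqref{eq:param}, and put $K=K_0\kappa^{-C}$. If
\[
n\ge K,\qquad\eta\le1/K,\qquad S\ge Kn^4,
\]
then the output $\pi$ of Algorithm 1 after $S$ steps satisfies
\[
\E\,E(\pi)\le E_0+\epsilon\qquad\text{and}\qquad\E\,|\omega^\pi(A,B)|\le\epsilon\quad\text{for all }A,B\in\A .
\]
The same bounds hold for $\pi_k$ at every fixed time $k\ge Kn^8$.
\end{theorem}

The proof occupies the rest of this section. We attach a random profile to $\pi$, show that it satisfies (S1)--(S3), and show that its second variation is almost nonnegative on average.

\paragraph{Conventions.}
Fix $R$. We write $K_0$ for constants that depend only on $R$ and $m$, and $K$ for quantities of the form $K_0\kappa^{-C}$. Both may grow from line to line. Note that $T$, $1/b$ and $1/\delta$ are at most $K$. Put
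\[
\xi=1/n+\eta+n^4/S .
\]
We assume $\xi\le1/K$ whenever needed. In particular $h\le\frac12$ and $T\eta\le1$. A random variable is \emph{negligible} if its mean absolute value is at most $K\xi^c$, and an event is \emph{rare} if its indicator is negligible. By Markov's inequality, a negligible variable is below any given threshold of the form $1/K$ outside a rare event.

\paragraph{Depth Labels.}
Let $\pi=\pi_k$, with $k$ uniform on any $S$ consecutive times. Independently draw $n$ uniform points of $[0,1)$, and give the $l$-th smallest to block $\pi(l)$. This defines labels $\tau=(\tau_1,\dots,\tau_n)$, and we regard $E$ as a function of $\tau$. Let $D_n$ be the Kolmogorov distance between the empirical law of the labels and the uniform law. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E D_n\le Cn^{-1/2}$.

Let $\Phi^\tau_{s,t}$ compose the maps $\mathrm{id}+hf_i$ with $s\le\tau_i<t$ in increasing order of their labels. This defines $X^\tau,p^\tau,g^\tau$ and $H^\tau$. Write $\tau^{i\to s}$ for $\tau$ with $\tau_i$ replaced by $s$. The profile attached to $\tau$, and the associated averaging operators, are
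\[
q_i(s|\tau)=\frac{e^{-\beta E(\tau^{i\to s})}}{\int_0^1e^{-\beta E(\tau^{i\to t})}dt},\qquad(Q_i\phi)(\tau)=\int_0^1\phi(\tau^{i\to s})\,q_i(s|\tau)\,ds .
\]
From now on $q$ denotes this profile. Note that $q_i$ does not depend on $\tau_i$. A function of $\tau$ is \emph{slow} if it is bounded by $K$ and changes by at most $K/n$ when one label is changed.

\subsection{Local Equilibrium}

\begin{lemma}[Moving one or two blocks]\label{lem:move}
The maps $\Phi^\tau_{s,t}$ and $\Phi^q_{s,t}$ have their first three derivatives and their inverse Jacobians bounded by $K_0$. Moreover:
\begin{itemize}
\item[(a)] $q_i\propto e^{-\gamma\tilde g_i}$ with $|\tilde g_i-g^\tau_i|\le K/n$, and $|\log q_i|\le K_0$.
\item[(b)] For each $\tau$ and $i\ne j$ there are functions $\alpha,\alpha'$ such that
\[
E(\tau^{i\to s,\,j\to t})=\alpha(s)+\alpha'(t)+h^2H^\tau(f_i,s;f_j,t)+O(Kn^{-3}).
\]
\item[(c)] For fixed $t$, the functions $\log q_j(t|\tau)$ and $q_j(t|\tau)^{\pm1}$ are slow.
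\end{itemize}
\end{lemma}

\begin{proof}
We have $h\sum_iL_i\le T\kappa^2=R^2/\gamma$ and $\int|q_i-1|\le2$. The first claim follows from the chain rule and Gronwall's inequality. It remains true if a bounded number of blocks are removed, or inserted with steps in $[0,h]$. As a function of these steps, the risk therefore has derivatives up to order three bounded by $K$.

Let $h\tilde g_i(s)$ be $E(\tau^{i\to s})$ minus the risk of the network without block $i$. Taylor expansion in the step of block $i$ shows that $\tilde g_i$ is within $K/n$ of the function $g_i$ of that network. Restoring block $i$ at $\tau_i$ changes $g_i$ by at most $K/n$. Next,
\[
|X^\tau(1)-X_0|\le h\sum_i|f_i(X^\tau(\tau_i))-f_i(X_0)|+T|\bar f(X_0)|\le2R^2/\gamma+1 .
\]
So $E$, $|p^\tau|$ and $|g_i^\tau|$ are at most $K_0$. This proves (a).

For (b), let $e(u,v)$ be the risk when blocks $i,j$ sit at $s,t$ with steps $u,v$. Then
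\[
e(h,h)=e(h,0)+e(0,h)-e(0,0)+h^2\partial_u\partial_ve(0,0)+O(Kh^3).
\]
None of the first three terms depends on both $s$ and $t$. Restoring the two blocks at $\tau_i,\tau_j$ changes the mixed derivative by $O(Kh)$ and turns it into $H^\tau$. Finally, (c) follows from (a) and (b), because $\beta h^2|H^\tau|\le K/n$ and $\alpha(s)$ cancels in the normalization of $q_j$.
\end{proof}

Let $\Delta_i$ be the $L^1$ distance between $q_i(\cdot|\tau)$ and the true conditional density of $\tau_i$ given the other labels.

\begin{lemma}[Entropy dissipation]\label{lem:equil}
We have $\sum_i\E\Delta_i^2\le Kn^4/S$. For every $k$ we have $\E E(\pi_k)\le\int E(\tau)\,d\tau$.
\end{lemma}

\begin{proof}
Let $\Pi\propto e^{-\beta E}$ be the Gibbs measure on permutations. Let $\varphi_k$ be the density of the law of $\pi_k$ with respect to $\Pi$, and let $\Ent\varphi=\Pi[\varphi\log\varphi]$. Write $\pi^l$ for $\pi$ with positions $l,l+1$ exchanged, and $P_l$ for the conditional expectation under $\Pi$ given the pair $\{\pi,\pi^l\}$. Then $\varphi_{k+1}=\frac1{n-1}\sum_lP_l\varphi_k$.

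By Lemma~\ref{lem:move}(a), moving one block changes $\Pi$ by a factor of at most $K_0$. Relative entropy dominates squared Hellinger distance, so
\[
\Ent\varphi-\Ent P_l\varphi\ge\Pi\big[(\sqrt\varphi-\sqrt{P_l\varphi})^2\big]\ge K_0^{-1}\sum_\pi\Pi(\pi)\big(\sqrt{\varphi(\pi)}-\sqrt{\varphi(\pi^l)}\big)^2 .
\]
Let $\mathcal D(\varphi)$ be the last sum, summed also over $l$. By convexity of entropy,
\[
\mathcal D(\varphi_k)\le K_0n(\Ent\varphi_k-\Ent\varphi_{k+1}).
\]
We have $\Ent\varphi_0\le\beta\max E\le Kn$, and $\mathcal D$ is convex. So the average $\bar\varphi$ of the $\varphi_k$ over our $S$ times satisfies $\mathcal D(\bar\varphi)\le Kn^2/S$.

Extend $\Pi$ to labels, with density proportional to $e^{-\beta E(\tau)}$. The conditional density of $\tau_i$ is $q_i\bar\varphi/Q_i\bar\varphi$. Let $G$ be the set of the $n$ permutations obtained by moving block $i$. Factoring $\bar\varphi-Q_i\bar\varphi$ as a difference of squares gives $\Delta_i\le2\osc_G\sqrt{\bar\varphi}\,/\sqrt{Q_i\bar\varphi}$. Hence
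\[
\E\Delta_i^2=\Pi[(Q_i\bar\varphi)\Delta_i^2]\le4\sum_G\Pi(G)\big(\osc_G\sqrt{\bar\varphi}\big)^2 .
\]
Each $G$ is a path of $n-1$ adjacent exchanges, and $\Pi(G)\le K_0n\min_G\Pi$. Apply Cauchy--Schwarz along the path. Every exchange lies on such a path for exactly two values of $i$. Thus $\sum_i\E\Delta_i^2\le K_0n^2\mathcal D(\bar\varphi)\le Kn^4/S$.

For the second claim, $\Ent\varphi_k$ equals, up to a fixed constant, $\beta\,\E E(\pi_k)$ plus the relative entropy of the law of $\pi_k$ to the uniform law. The sum is nonincreasing. The last term is nonnegative and vanishes at $k=0$.
\end{proof}

The next inequality will give both the first-order and the second-order conditions.

\begin{lemma}[Variance inequality]\label{lem:var}
\leavevmode
\begin{itemize}
\item[(a)] Let $|m_i(\tau)|\le K$ and $Q_im_i=0$. Suppose that $m_i$ changes by at most $K/n$ when one label other than $\tau_i$ is changed. Then $M=\sum_im_i$ satisfies
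\[
\tfrac12\E M^2\le\sum_i\E\,Q_i(m_iM)+Kn\xi .
\]
\item[(b)] If the functions $\phi_i(t,\cdot)$ are slow, uniformly in $i$ and $t$, then
\[
\E\Big|\avg_i\Big(\phi_i(\tau_i,\tau)-\int\phi_i(t,\tau)\,q_i(t|\tau)\,dt\Big)\Big|\le Kn^{-1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Changing one label changes $M$ by at most $K$. Conditioning on the labels other than $\tau_i$ therefore gives
\[
|\E(m_iM)-\E Q_i(m_iM)|\le K\,\E[\Delta_i(|M|+1)].
\]
By Young's inequality, the sum of the right sides is at most $\frac12\E M^2+\frac12+Kn\sum_i\E\Delta_i^2$. Now (a) follows from Lemma~\ref{lem:equil}.

Since $Q_im_i=0$ and $M$ varies by at most $K$ with $\tau_i$, we have $|Q_i(m_iM)|\le K$. So (a) gives $\E M^2\le Kn$. For (b), apply this to
\[
m_i=\phi_i(\tau_i,\tau)-\int\phi_i(t,\tau^{i\to t})\,q_i(t|\tau)\,dt,
\]
which is admissible by Lemma~\ref{lem:move}(c). Replacing $\tau^{i\to t}$ by $\tau$ costs at most $K/n$.
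\end{proof}

\subsection{First-Order Conditions}

\begin{lemma}[The network follows its profile]\label{lem:follow}
For $A,B\in\A$ and $V,V'\in\{A,B\}$, the following are negligible:
\[
E(\tau)-E(q),\quad(\omega^\tau-\omega^q)(A,B),\quad\sup_{i,t}|g_i^\tau(t)-g_i^q(t)|,\quad\sup_{s<t}|(H^\tau-H^q)(V,s;V',t)| .
\]
Also $\int|E(\tau)-E_0|\,d\tau\le K\xi^c$.
\end{lemma}

\begin{proof}
Fix $x$. Let $Y(t)=(X,J,J')(t)$ consist of $\Phi_{0,t}$ and its first two derivatives at $X_0$. For a field $f$, put
\[
\hat f(Y)=\big(f(X),\ \nabla f(X)J,\ \nabla f(X)J'+\nabla^2f(X)[J,J]\big).
\]
By the chain rule,
\[
Y^\tau(t)=Y(0)+h\sum_i1_{\{\tau_i<t\}}\hat f_i(Y^\tau(\tau_i)),\qquad Y^q(t)=Y(0)+\int_0^t\hat F_s(Y^q(s))\,ds .
\]
Both paths stay in the region $|J|,|J'|\le K_0$. There $\hat f_i$ is bounded by $K_0$ and is $K_0L_i$-Lipschitz. It follows that $Y^\tau(s)-Y(0)$ is slow. By Lemma~\ref{lem:move}(a) it also follows that $\hat F_s$ is $K_0$-Lipschitz there.

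Apply Lemma~\ref{lem:var}(b) to the coordinates of $\phi_i(s,\tau)=T1_{\{s<t\}}\hat f_i(Y^\tau(s))$. The centering in \eqref{eq:ode} costs at most $K\eta$, so
\[
\E\Big|Y^\tau(t)-Y(0)-\int_0^t\hat F_s(Y^\tau(s))\,ds\Big|\le K\xi^{1/2}.
\]
Gronwall's inequality gives $\E|Y^\tau(t)-Y^q(t)|\le K\xi^{1/2}$ for all $t$ and $x$. On an interval of length $1/N$ both paths vary by at most $K(1/N+D_n)$. A grid with $N=\lceil\xi^{-1/4}\rceil$ intervals then shows that $\Ex\sup_t|Y^\tau-Y^q|$ is negligible.

Along either trajectory we have
\[
\nabla\Phi_{s,t}=J(t)J(s)^{-1},\qquad\nabla^2\Phi_{t,1}[J(t)\cdot,J(t)\cdot]=J'(1)-\nabla\Phi_{t,1}J'(t).
\]
So the integrands that define $E,\omega,g$ and $H$ are $K$-Lipschitz functions of $Y(s),Y(t),Y(1)$. This proves the first claim.

The proofs of Lemma~\ref{lem:var} and of the first claim also apply to independent uniform labels, with $q_i\equiv1$ and $\Delta_i=0$. This gives the last claim.
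\end{proof}

\begin{lemma}\label{lem:first}
Outside a rare event, $q$ satisfies (S1)--(S3).
\end{lemma}

\begin{proof}
Condition (S2) follows from Lemmas~\ref{lem:move}(a) and~\ref{lem:follow}, together with $|\avg_ig_i^\tau|\le K\eta$. For (S3), apply Lemma~\ref{lem:var}(b) to $\phi_i=1_I(t)$, and use $|\avg_i1_I(\tau_i)-\delta|\le2D_n$.

For (S1), split the initial uniform law into its parts on $\{E\le2\}$ and on $\{E>2\}$. The second part has mass at most $K\xi^c$ by Lemma~\ref{lem:follow}. The first is dominated by $e^{\beta(2-E)}$ times the uniform law. This measure is invariant, so the domination persists at all times. Thus for every set $G$ of labels,
\begin{equation}\label{eq:dom}
\mathbf P(\tau\in G)\le K\xi^c+\int_Ge^{\beta(2-E(\tau))}\,d\tau .
\end{equation}
Since $\beta\ge n/K$, the event $\{E(\tau)>3\}$ is rare. By Lemma~\ref{lem:follow}, so is $\{E(q)>4\}$.

To bound $\KL(q)$ we approximate $q$ by a member of a small family. Let $N=\lceil n^{1/4}\rceil$, and draw $x_1,\dots,x_N$ from $\mu$ independently of $\tau$. Consider all arrays $(X_{lj},p_{lj})$, $0\le l<N$, $1\le j\le N$, of points of $n^{-1}\mathbb Z^m$ with $|X_{lj}-X_0(x_j)|\le K$ and $|p_{lj}|\le K$. Each array defines a profile $\hat q_i\propto e^{-\gamma\hat g_i}$, where
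\[
\hat g_i(t)=\frac1N\sum_j\langle p_{lj},f_i(X_{lj},x_j)\rangle\qquad\text{for }\frac lN\le t<\frac{l+1}N .
\]
The family $\mathcal N$ of these profiles has at most $\exp(KN^2\log n)\le e^{\beta/2}$ members.

Given $\tau$, choose the array that rounds the values of $X^\tau$ and $p^\tau$ at depths $l/N$ and inputs $x_j$. Discretizing depth costs $K(1/N+D_n)$, and rounding costs $K/n$. By Hoeffding's inequality, the largest sampling error over all $(i,l)$ has mean at most $K\sqrt{(\log n)/N}$. So $\sup_{i,t}|\hat g_i-g_i^\tau|$ is negligible, and hence so is $\sup_{i,t}|\log\hat q_i-\log q_i|$. Lemma~\ref{lem:var}(b) with $\phi_i=\log q_i$ now gives
\[
\KL(q)\le\max_{\hat q\in\mathcal N}\avg_i\log\hat q_i(\tau_i)+\text{a negligible term}.
\]
For each fixed $\hat q$ we have $\int\prod_i\hat q_i(\tau_i)\,d\tau=1$. By Markov's inequality, the maximum exceeds $3b$ on a set of Lebesgue measure at most $e^{\beta/2}e^{-3\beta}$. This set is rare by \eqref{eq:dom}, applied conditionally on $x_1,\dots,x_N$. Hence $\KL(q)\le4b$ outside a rare event.
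\end{proof}

\subsection{The Second-Order Condition}

So far nothing excludes the initial state $q\equiv1$. We now use that the left side of Lemma~\ref{lem:var}(a) is nonnegative.

\begin{lemma}[Stability on average]\label{lem:stable}
Let $A,B\in\A$, and let $\sigma(\tau)\in[-1,1]$ be slow. Then the loop $\zeta$ of $(A,\sigma(\tau)B)$ satisfies $\E\,\F''(q)[\zeta]\ge-K\xi^c$.
\end{lemma}

\begin{proof}
Let $\zeta_i(t|\tau)$ be the $i$-th component of the loop of $(A,\sigma(\tau^{i\to0})B)$. It is slow, has integral zero and does not depend on $\tau_i$. It differs from $\zeta_i(t)$ by at most $K/n$. The functions
\[
m_i(\tau)=\zeta_i(\tau_i|\tau)/q_i(\tau_i|\tau)
\]
satisfy the hypotheses of Lemma~\ref{lem:var}(a), and
\[
Q_i(m_iM)=\int\frac{\zeta_i(s|\tau)^2}{q_i(s|\tau)}\,ds+\sum_{j\ne i}w_{ij},\qquad w_{ij}=\int\zeta_i(s|\tau)\,m_j(\tau^{i\to s})\,ds .
\]
Since $\zeta_i(\cdot|\tau)$ has integral zero, $|w_{ij}|\le K/n$. Hence $\E w_{ij}=\E Q_jw_{ij}+O(K\E\Delta_j/n)$, where
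\[
Q_jw_{ij}=\iint\zeta_i(s|\tau^{j\to t})\,\zeta_j(t|\tau^{i\to s})\,e^{r(s,t)}\,ds\,dt,\qquad r(s,t)=\log\frac{q_j(t|\tau)}{q_j(t|\tau^{i\to s})}.
\]
By Lemma~\ref{lem:move}(c), $|r|\le K/n$, so $e^r=1+r+O(Kn^{-2})$.

To treat the term $1$, write
\[
\zeta_i(s|\tau^{j\to t})=\zeta_i(s|\tau)+e_1(s,t),\qquad\zeta_j(t|\tau^{i\to s})=\zeta_j(t|\tau)+e_2(s,t).
\]
Here $e_1,e_2=O(K/n)$, $\int e_1\,ds=0$ and $\int e_2\,dt=0$. Only $\iint e_1e_2=O(Kn^{-2})$ survives.

In the term $r$ we may replace the two factors by $\zeta_i(s)\zeta_j(t)$, at a cost of $O(Kn^{-2})$. Now $r(s,t)$ equals $\beta E(\tau^{i\to s,j\to t})$ plus a function of $s$ and a function of $t$. Such functions integrate to zero against $\zeta_i(s)\zeta_j(t)$. So Lemma~\ref{lem:move}(b) gives
\[
Q_jw_{ij}=\beta h^2\iint\zeta_i(s)\zeta_j(t)H^\tau(f_i,s;f_j,t)\,ds\,dt+O(Kn^{-2}).
\]
Sum over $i\ne j$. Adding the terms with $i=j$ to the right side costs $O(K)$, and $\sum_j\E\Delta_j\le K\sqrt n$ by Lemma~\ref{lem:equil}. Lemma~\ref{lem:var}(a) yields
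\[
0\le\E\Big[\sum_i\int\frac{\zeta_i^2}{q_i}+\beta\iint H^\tau(W_s,s;W_t,t)\,ds\,dt\Big]+K\sqrt n+Kn\xi .
\]
Divide by $\beta=bn$, replace $H^\tau$ by $H^q$ using Lemma~\ref{lem:follow}, and compare with \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:equil} and~\ref{lem:follow} give $\E E(\pi_k)\le E_0+K\xi^c$ for every $k$.

Write $\omega^\tau=\omega^\tau(A,B)$, and let $\sigma(\tau)$ be $-R\omega^\tau$ clipped to $[-1,1]$. It is slow because $X^\tau(1)-X_0$ is slow, and $\sigma\omega^\tau\le-|\omega^\tau|+1/R$. By Lemmas~\ref{lem:first} and~\ref{lem:loop}, outside a rare event the loop of $(A,\sigma B)$ satisfies
\[
\F''(q)[\zeta]\le\frac1{2\pi}\sigma\,\omega^q(A,B)+CR^{-1/3}.
\]
Both sides are always bounded by $K$. Taking expectations and using Lemmas~\ref{lem:stable} and~\ref{lem:follow}, we get
\[
\E|\omega^\tau|\le CR^{-1/3}+K\xi^c .
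\]
Choose $R$ with $CR^{-1/3}\le\epsilon/3$, and then require $K\xi^c\le\epsilon/3$. This requirement has the form stated in the theorem.

For a fixed time $k$, apply this bound to the $S$ times that start at $k$, with $S$ as small as allowed. The chain stays put with probability at least $1/K_0$. So its $k$-step kernel is a binomial mixture of the powers of a Markov kernel. Comparing binomial laws shows that the laws of $\pi_k$ and $\pi_{k+1}$ are within $K_0k^{-1/2}$ in total variation. The law of $\pi_k$ is thus within $K_0Sk^{-1/2}$ of the time average. As $|\omega^\tau|\le K$, this costs at most $\epsilon/3$ once $k\ge Kn^8$.
\end{proof}

\section{Applications}

It remains to show that brackets detect the error. Below, the prediction $z$ is the last coordinate of the output, and the target satisfies $|y(x)|\le1$. Write $\overline\E=\E\,\Ex$ and $\chi=\tanh'=\cosh^{-2}$. The Fourier transform of $\chi$ has no real zeros. If $\overline\E(z-y)^2\le2$, then splitting at $|z-y|=Z$ gives
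\begin{equation}\label{eq:L1}
\overline\E|z-y|\le\cosh(Z+1)\big(\overline\E\,\chi(z)(z-y)^2\big)^{1/2}+2/Z\qquad\text{for all }Z>0 .
\end{equation}
So it suffices to make $\overline\E\chi(z)(z-y)^2$ small. If $\hat y$ denotes $z$ clipped to $[-1,1]$, then $(\hat y-y)^2\le2|z-y|$. Our $L^1$ bounds therefore also control the squared error of $\hat y$.

\subsection{Sorting a Random ResNet Learns Every Target}

Let $X=(X',z)\in\R^d\times\R$, $m=d+1$ and $X_0=(x,0)$. Each block is one neuron,
\[
f_i(X)=c_i\tanh(\langle w_i,X\rangle+v_i).
\]
All entries of $c_i,w_i,v_i$ are independent and uniform on $[-r,r]$, where $r=1/(2\sqrt m)$. We consider two ways of keeping the input in the residual stream.
\begin{itemize}
\item[(a)] \emph{Read-only input.} The first $d$ entries of each $c_i$ are set to zero, and $\ell=\frac12(z-y)^2$.
\item[(b)] \emph{Reconstruction.} The blocks are unchanged, and $\ell=\frac\lambda2(z-y)^2+\frac12|X'-x|^2$ with $\lambda\in(0,1]$.
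\end{itemize}

\begin{theorem}[Global optimization by sorting]\label{thm:universal}
Let $\mu$ have compact support $\mathcal X\subset\R^d$, let $y:\mathcal X\to[-1,1]$ be measurable, and let $\epsilon>0$. In both settings there are $T,b,K$, and $\lambda$ in setting (b), with the following property. Almost surely in the weights, for all large $n$ and all $S\ge Kn^4$, the output of Algorithm 1 with $\beta=bn$ satisfies $\E\|z-y\|_1\le\epsilon$.
\end{theorem}

\begin{proof}
Assumption~\ref{ass} holds with $\kappa=1$. In setting (a) put $\lambda=1$. Let $\mathcal V$ be the space of functions
\[
V(X)=\mathbb E_{w,v}\big[\alpha(w,v)\tanh(\langle w,X\rangle+v)\big]
\]
with $\alpha$ bounded and measurable. Take $a_i=3r^{-2}c_{i,m}\,\alpha(w_i,v_i)$, and let $e_m$ be the last basis vector. The uniform law of large numbers shows that, almost surely, $f_a\to Ve_m$ and $\bar f\to0$ in $C^2$ on compact sets. For $U,V\in\mathcal V$ we have $[Ue_m,Ve_m]=ue_m$, where $u=U\partial_zV-V\partial_zU$ is globally Lipschitz.

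We claim that such functions $u$ approximate every element of $C_0(\mathcal X\times\R)$ uniformly. Consider first the functions $\partial_zV$ with $\alpha$ supported in $\{w_m\ge r/2\}$. They form a subspace of $C_0(\mathcal X\times\R)$. Suppose that a finite signed measure $\nu$ annihilates it. Then
\[
\int\chi(\langle w,X\rangle+v)\,d\nu(X)=0
\]
for all $(w,v)$ in the cube with $w_m\ge r/2$. This integral is analytic in $v$, because $\chi$ is bounded and holomorphic on a strip. So it vanishes for all real $v$. Taking Fourier transforms in $v$ gives $\hat\nu(tw)=0$ for all real $t$. Hence for each $k_m\ne0$, the function $k'\mapsto\hat\nu(k',k_m)$ vanishes near $0$. It is entire, since $\mathcal X$ is compact. Thus $\nu=0$, and the subspace is dense by the Hahn--Banach theorem.

Now fix such a $V$. Let $U$ be the average of $\tanh(\langle w,X\rangle+v)/\tanh v$ over $|w|\le\iota$ and $v\in[r/2,r]$. As $\iota\to0$, the function $U$ stays bounded and tends to $1$ locally uniformly, while $\partial_zU\to0$ uniformly. So $u\to\partial_zV$ uniformly on $\mathcal X\times\R$. This proves the claim.

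Fix $\varrho>0$ and a continuous $\tilde y$ with $\|\tilde y-y\|_2\le\varrho$. Choose $U,V$ such that
\[
|u(x,z)-\chi(z)(z-\tilde y(x))|\le\varrho\quad\text{on }\mathcal X\times\R .
\]
In setting (b), choose $\lambda$ with $\mathrm{Lip}(u)\sqrt{2\lambda}\le\varrho$. Fixed multiples of the fields $f_a$ that approximate $Ue_m$ and $Ve_m$ lie in $\A$. Apply Theorem~\ref{thm:main} to them with a sufficiently small tolerance. This fixes $T$, so all outputs lie in a fixed compact set and $\eta\to0$. Since $E_0\le\lambda/2$, we get for all large $n$
\[
\E E(\pi)\le\lambda,\qquad|\overline\E\,(z-y)\,u(X',z)|\le\varrho .
\]
The first bound gives $\overline\E(z-y)^2\le2$. In setting (b) it also gives $\overline\E|X'-x|^2\le2\lambda$, while $X'=x$ in setting (a). In both cases $u(X',z)$ is within $3\varrho$ of $\chi(z)(z-y)$ in root mean square. Hence $\overline\E\chi(z)(z-y)^2\le\varrho+3\sqrt2\varrho$. Conclude by \eqref{eq:L1}, with $Z=4/\epsilon$ and $\varrho$ small.
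\end{proof}

\begin{remark}
Drawing random orders would take exponential time. Under independent uniform labels, $\|z-y\|_1$ is slow, and its mean tends to $\|y\|_1$ by the proof of Lemma~\ref{lem:follow}. If $\|y\|_1>0$, McDiarmid's inequality shows that only a fraction $e^{-\Omega(n)}$ of all orders have error below $\|y\|_1/2$.
\end{remark}

\subsection{Sorting Goes Beyond the Kernel Regime}

Let $d\ge2$, and let $\mu$ be a law on $[-1,1]^d$ with $\Ex xx^\top\preceq2\,\mathrm{Id}$. A \emph{monotone single-index target} is a function $y(x)=\phi(\langle w,x\rangle)$, where $|w|\le1$, $\|\langle w,x\rangle\|_4\le2$, and $\phi:\R\to[-1,1]$ is nondecreasing and $1$-Lipschitz. Neither $w$ nor $\phi$ is known to the learner.

We use a scalar hidden state $z$, with $X_0=0$ and $\ell=\frac12(z-y)^2$. The dictionary consists of the $D=d+r+1$ fields
\[
x_1,\ \dots,\ x_d,\qquad1,\qquad\tfrac12\tanh(z-c_1),\ \dots,\ \tfrac12\tanh(z-c_r),
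\]
with $c_1=0$. The network contains $n/(2D)$ copies of each of these fields and of its negative.

\begin{theorem}[Polynomial dependence on the dimension]\label{thm:index}
For every $\epsilon>0$ there are $r$, $c_1,\dots,c_r$ and $K_\epsilon$, independent of $d$, with the following property. There are $T,b$ depending only on $\epsilon$ and $d$ such that, if $2D$ divides $n$, $n\ge K_\epsilon d^C$ and $S\ge K_\epsilon d^Cn^4$, then $\E\|z-y\|_1\le\epsilon$ for every such $\mu$ and every monotone single-index target.
\end{theorem}

\begin{proof}
Denote the dictionary by $V_1,\dots,V_D$. We have $\eta=0$. Take $L_i=1$ for the $\tanh$ blocks and $L_i=0$ for the others, and put $\kappa^2=(r+3)/D$. Then $\avg_iL_i\le\kappa^2$. Any $f_a$ equals $D^{-1}\sum_j\alpha_jV_j$ with $|\alpha|^2\le D\|a\|^2$. Hence
\[
\|\sup_z|f_a|\|_2\le D^{-1}\sqrt{r+3}\,|\alpha|\le\kappa\|a\|,
\]
and Assumption~\ref{ass} holds. Conversely, $\sum_j\lambda_jV_j=\kappa^{-1}f_a$, where $a_i=\pm\kappa D\lambda_j$ on the copies of $\pm V_j$. Here $\|a\|$ and $\kappa\max_i|a_i|$ are at most $(r+3)|\lambda|$. So $\langle w,x\rangle/(r+3)$ and all $V_j/(r+3)$ lie in $\A$.

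Fix $\varrho\in(0,1)$. Let $\psi$ be the inverse of $s\mapsto\phi(s)+\varrho s$. It is $\varrho^{-1}$-Lipschitz and satisfies $|\psi(z)|\le(|z|+1)/\varrho$. By the Arzel\`a--Ascoli theorem, the functions $\chi\psi$ form a precompact subset of $C_0(\R)$ as $\phi$ varies. The translates of $\chi$ span a dense subspace, since $\hat\chi$ has no zeros. So there are $c_1=0,c_2,\dots,c_r$ and $\Gamma$, depending only on $\varrho$, such that each $\chi\psi$ is uniformly within $\varrho$ of some $\sum_k\lambda_k\chi(\cdot-c_k)$ with $\sum_k|\lambda_k|\le\Gamma$.

Write $s=\langle w,x\rangle$. The combination of brackets
\[
\sum_k\lambda_k[1,\tanh(z-c_k)]-[s,\tanh z]
\]
is then uniformly within $\varrho$ of $\chi(z)(\psi(z)-s)$. Apply Theorem~\ref{thm:main} with a tolerance that depends only on $\varrho$. Since $\kappa^{-2}\le d$, its hypotheses have the stated form. We obtain
\[
\overline\E(z-y)^2\le2,\qquad\overline\E\,\chi(z)(z-y)(\psi(z)-s)\le3\varrho .
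\]
Put $e=z-y-\varrho s$ and $u=\psi(z)-s$. As $s=\psi(y+\varrho s)$, these have the same sign, and $\varrho|u|\le|e|\le2|u|$. Therefore
\[
(z-y)u=eu+\varrho su\ge\tfrac12eu-\tfrac12\varrho s^2\ge\tfrac14e^2-\tfrac12\varrho s^2\ge\tfrac18(z-y)^2-\varrho s^2 .
\]
Since $\Ex s^2\le2$, we get $\overline\E\chi(z)(z-y)^2\le40\varrho$. Conclude by \eqref{eq:L1}.
\end{proof}

\begin{corollary}[Separation from kernel methods]\label{cor:kernel}
Let $\mu$ be uniform on $\{\pm1\}^d$, let $k\le d$, and put $\epsilon_k=2^{-k-1}k^{-1/2}$. Consider the task of reaching $\E\|\hat y-y\|_2\le\epsilon_k$ for every monotone single-index target.
\begin{enumerate}
\item Algorithm 1, run on the empirical risk and with clipped output, solves this task with depth, sample size and number of steps at most $K_kd^C$. The exponent $C$ does not depend on $k$.
\item If $\hat y$ lies in a possibly random linear space of dimension at most $N$, whose law does not depend on the target, then solving the task requires $N\ge\frac12\binom dk$.
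\end{enumerate}
Item 2 covers $N$ random features, the linearization of a network with $N$ parameters, and kernel regression with any fixed kernel on $N$ samples.
\end{corollary}

\begin{proof}
By Chebyshev's inequality, the empirical measure of $N$ samples satisfies the two moment conditions with probability $1-O(d^2/N)$. Theorem~\ref{thm:index} then bounds the empirical $L^1$ error. There are at most $n!$ clipped predictors. So by Hoeffding's inequality, the largest gap between their empirical and population $L^1$ errors has mean $O(\sqrt{n\log n/N})$. Since $\|\hat y-y\|_2^2\le2\|\hat y-y\|_1$, item 1 follows.

Item 2 is the standard dimension argument; see \cite{kms}. For $|J|=k$ and $\sigma\in\{\pm1\}^J$, the function $y_{J,\sigma}=k^{-1/2}1_{\{x_J=\sigma\}}$ is a monotone single-index target. Indeed, take $w=k^{-1/2}\sigma$ on $J$ and zero elsewhere, and
\[
\phi(s)=\min\{(s-\sqrt k+2/\sqrt k)_+,\,1/\sqrt k\}.
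\]
The parity $\prod_{j\in J}x_j$ equals $\sqrt k\sum_\sigma\pm y_{J,\sigma}$. Its expected distance to the linear space is therefore at most $\frac12$. So its projection on that space has expected squared norm at least $\frac12$. The $\binom dk$ parities are orthonormal, and the trace of the projection is at most $N$.
\end{proof}

\section{Discussion and Conclusion}

\subsection{Conclusion}

The depth coordinate introduced in \cite{lu} is enough to train a residual network. With frozen weights and fixed width, a local search over orderings reaches arbitrarily small population error in time polynomial in the depth, and it can outperform every fixed kernel. The learning comes from terms that the shallow-ensemble approximation omits.

\subsection{Discussion and Future Work}

The results have three limitations. First, our bounds are polynomial in depth and, in Theorem~\ref{thm:index}, in dimension, but the constants involve several nested exponentials of $1/\epsilon$. They do not describe networks of practical size. Second, Theorem~\ref{thm:main} allows general blocks, but turning it into a risk bound requires the input to survive in the residual stream. We do not know whether the reconstruction term in setting (b) can be dropped. Third, we analyze noisy sorting with frozen weights. The noiseless algorithm of \cite{lu}, which updates weights and positions together, is not covered.

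Two further questions arise. Our argument uses only brackets of length two, and it would be interesting to know whether a local dynamics can exploit longer brackets in polynomial time. Also, the variance inequality uses little about ResNets beyond Lemma~\ref{lem:move}. It may give second-order guarantees for other mean-field Markov chains that mix slowly.

\end{document}
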